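# ESCAPE TO INFINITY FOR RELAXED PROXIMAL POINT ALGORITHMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a maximal monotone operator has no zero, the iterates of the relaxed proximal point algorithm are known to be unbounded under the standard hypotheses. We ask whether they tend to infinity. For summable errors and relaxation factors in a compact subinterval of $(0,2)$, we prove that they do whenever the regularization parameters satisfy $\sum c_n^2=\infty$, however these oscillate. In $\ell^2$ this condition is also necessary. The proof rests on a lower bound for the displacement of a finite orbit. Under the relative accuracy criterion of Ceng, Wu and Yao the conclusion can fail in $\ell^2$: the iterates can return to their starting point infinitely often.

*Mathematics Subject Classification*: 47J25, 47H05.
*Key words and phrases*: Relaxed proximal point algorithm, Inconsistent inclusions, Accuracy criteria.

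## 1. Introduction

Let $T$ be a maximal monotone operator on a real Hilbert space $H$, with range $R(T)$, zero set $S=T^{-1}(0)$ and resolvents $J_c=(I+cT)^{-1}$. The relaxed form of Rockafellar's proximal point algorithm [15] is

$$\tilde x_{n+1}=J_{c_n}(x_n+e_{n+1}),\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)\tilde x_{n+1}. \tag{1}$$

Its basic convergence theorem, due to Eckstein and Bertsekas, also covers problems without a solution.

**Theorem 1.1.** [8, Theorem 3]. *Assume that $\sup|\alpha_n|<1$, $\inf c_n>0$ and $\sum\|e_n\|<\infty$. If $S\neq\emptyset$, then $\{x_n\}$ converges weakly to a point of $S$. If $S=\emptyset$, then $\{x_n\}$ is unbounded.*

Building on Han and He [10] and Xu [16], Ceng, Wu and Yao replaced summability of the errors by the criterion

$$\|e_{n+1}\|\le\eta_n\|\tilde x_{n+1}-x_n\|,\qquad \sum_{n=0}^\infty\eta_n^2<\infty. \tag{2}$$

**Theorem 1.2.** [6, Theorem 3.1]. *Assume (2), $\inf c_n>0$, $0\le\alpha_n\le1-\delta$ for some $\delta>0$, and $S\ne\emptyset$. Then $\|\tilde x_{n+1}-x_n\|\to0$, and $\{x_n\}$ converges weakly to a point of $S$.*

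Part [a] of their theorem gives $\sum\|\tilde x_{n+1}-x_n\|^2<\infty$, so under these hypotheses (2) forces $\sum\|e_n\|<\infty$. The criterion can therefore produce new sequences only when $S=\emptyset$. About that case, [6, Remark 3.2] records only that the unrelaxed iterates are unbounded. Ouyang [12] characterizes solvability by boundedness for more general schemes.

Unboundedness is a weak conclusion, since it allows the iterates to come back to a fixed ball again and again. We ask: *if $S=\emptyset$, must $\|x_n\|\to\infty$?*

For exact iterations the answer is classical in two cases: when $c_n$ and $\alpha_n$ are constant (Baillon, Bruck and Reich [1]; see also Pazy [13]), and when there is no relaxation (Bruck and Reich [4], Reich [14]). In both cases the residual decreases along the orbit, a property that also underlies the theorem of Brézis and Lions [3] and its recent refinements [7]. If $0\in\overline{R(T)}$, one deduces that $x_n-J_1x_n\to0$, and then a bounded subsequence yields a zero. This argument is unavailable when relaxation is combined with variable $c_n$. Indeed, Example 3.1 has $0\in\overline{R(T)}$, no errors, and $\|x_n-J_1x_n\|\ge1$ infinitely often. We know of no earlier answer under the hypotheses of Theorem 1.1 or Theorem 1.2.

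In this paper we answer the question in both settings.

- For $\sup|\alpha_n|<1$ and summable errors, the answer is yes whenever $\sum c_n^2=\infty$, and in $\ell^2$ this condition is necessary (Theorem 3.2). The proof uses an inequality for finite exact orbits (Theorem 3.1) in place of asymptotic regularity.
- Under (2) the answer is no in $\ell^2$, even if $\alpha_n$ is a constant in $(0,1)$, $c_n\to\infty$ and $\sum\eta_n<\infty$ (Theorem 3.3).

## 2. Algorithms and Preliminaries

We identify $T$ with its graph and write $T_c=(I-J_c)/c$, so that $(J_cx,T_cx)\in T$. Fix $\delta\in(0,1)$.

**Algorithm 2.1.**

(i) Take any $x_0\in H$.

(ii) Given $x_n$, take $c_n>0$, $\alpha_n$ with $|\alpha_n|\le1-\delta$, and $e_{n+1}\in H$.

(iii) Define $\tilde x_{n+1}$ and $x_{n+1}$ by (1).

We put $\lambda_n=1-\alpha_n\in[\delta,2-\delta]$. A string $x_0,\dots,x_N$, $N\ge1$, generated with all errors zero is called an *exact orbit*.

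The following facts are standard; see [2, Chapters 20–23].

**Lemma 2.1.** *(i) The map $\alpha I+(1-\alpha)J_c$ is nonexpansive for $|\alpha|\le1$.*

*(ii) $\overline{R(T)}$ is convex.*

*(iii) If $(z_k,w_k)\in T$, $z_k\to z$ weakly and $w_k\to0$ strongly, then $z\in S$.*

*(iv) Every monotone subset of $H\times H$ has a maximal monotone extension. A monotone operator $T$ is maximal if and only if $I+T$ is onto.*

The next lemma is a form of the transportation formula of Burachik, Sagastizábal and Svaiter [5]. Its use to certify averages of proximal iterates is familiar from [11]. Given finitely many $(y_i,v_i)\in T$ and convex weights $\pi_i$, call

$$p=\sum\pi_iy_i,\qquad u=\sum\pi_iv_i,\qquad \varepsilon=\sum\pi_i\langle v_i,y_i\rangle-\langle u,p\rangle$$

an *averaged triple*. A single point of $T$ gives a triple with $\varepsilon=0$.

**Lemma 2.2.** *Any two averaged triples satisfy $\langle u-u',p-p'\rangle\ge-\varepsilon-\varepsilon'$. In particular $\varepsilon\ge0$.*

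*Proof.* We have $\langle u-u',p-p'\rangle+\varepsilon+\varepsilon'=\sum_{i,j}\pi_i\pi_j'\langle v_i-v_j',y_i-y_j'\rangle\ge0$. ■

We now close an exact orbit into a loop and average it backward and forward in time. Until the end of the proof of Theorem 3.1, $K$ denotes a constant that depends only on $\delta$ and may change from line to line. Constants implied by $O(\cdot)$ are of the same kind.

Let $x_0,\dots,x_N$ be an exact orbit, normalized so that $\sum_{k<N}c_k^2=1/16$. Put

$$\kappa=\|x_N-x_0\|,\qquad t_k=\sum_{i<k}\lambda_ic_i,\qquad P=t_N,\qquad I_k=[t_k,t_{k+1}).$$

For $t\in I_k$ define

$$y(t)=J_{c_k}x_k,\quad v(t)=T_{c_k}x_k,\quad x(t)=x_k-(t-t_k)v(t),\quad \rho(t)=c_k-(t-t_k),$$

and let $x(P)=x_N$. Then $x$ is continuous on $[0,P]$, $(y,v)\in T$, and

$$\dot x=-v,\qquad y=x-\rho v,\qquad |\rho|\le\tfrac14,\qquad P\ge\delta/4. \tag{3}$$

On $I_k$ the function $\rho$ decreases from $c_k$ to $\alpha_kc_k$ with slope $-1$. Hence

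$$\frac\delta2c_k^2\le\frac{1-\alpha_k^2}{2}c_k^2=\int_{I_k}\rho\le\int_{I_k}|\rho|\le c_k^2. \tag{4}$$

Extend $y,v,\rho$ to $\mathbb R$ with period $P$. For $a\in\{1,-1\}$ let $\theta_a=1/(a+\rho)$. This function has the sign of $a$, and $4/5\le|\theta_a|\le4/3$. For a $P$-periodic function $\phi$ that is constant on each $I_k$, set

$$(\mathcal A_a\phi)(t)=\int_0^\infty|\theta_a(t-a\tau)|\exp\Big(-\int_0^\tau|\theta_a(t-a\sigma)|\,d\sigma\Big)\phi(t-a\tau)\,d\tau .$$

This is a convex combination of the values of $\phi$, with weights independent of $\phi$. The function $\psi=\mathcal A_a\phi$ is Lipschitz, is $P$-periodic, and solves $\dot\psi=\theta_a(\phi-\psi)$. Thus

$$p_a=\mathcal A_ay,\qquad u_a=\mathcal A_av,\qquad \varepsilon_a=\mathcal A_a\langle v,y\rangle-\langle u_a,p_a\rangle$$

form an averaged triple at each time. Finally, on $[0,P]$ put

$$\Gamma_a=\langle v-u_a,y-p_a\rangle,\qquad r_a=x-p_a+au_a .$$

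Integrals without limits are over $[0,P]$, and derivatives are taken away from the nodes $t_k$.

**Lemma 2.3.** *For $a=\pm1$ the following statements hold:*

*(i) $v-u_a=(a+\rho)\dot u_a$, and $\dot u_a$ is constant on each $I_k$.*

*(ii) $\varepsilon_a\ge0$, $\Gamma_a\ge-\varepsilon_a$ and $\dot\varepsilon_a=\theta_a(\Gamma_a-\varepsilon_a)$.*

*(iii) $\max\|r_a\|+\int\|r_a\|+\int\|\dot r_a\|\le K\kappa$.*

*(iv) We have*

$$\langle\dot u_a,u_a\rangle=-\theta_a^2\Gamma_a-\rho\|\dot u_a\|^2+\theta_a\langle\dot u_a,r_a\rangle. \tag{5}$$

*Proof.* (i) The identity is the differential equation for $u_a$. Differentiating it on $I_k$, where $\dot v=0$ and $\dot\rho=-1$, gives $(a+\rho)\ddot u_a=0$.

(ii) The inequalities follow from Lemma 2.2. Moreover,

$$\dot\varepsilon_a=\theta_a\big[\langle v,y\rangle-\varepsilon_a-\langle u_a,p_a\rangle-\langle v-u_a,p_a\rangle-\langle u_a,y-p_a\rangle\big]=\theta_a(\Gamma_a-\varepsilon_a).$$

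(iii) By (3),

$$\dot r_a=\theta_a\big[-(a+\rho)v-(y-p_a)+a(v-u_a)\big]=-\theta_ar_a .$$

Hence $r_a$ moves monotonically along a ray from the origin. By the periodicity of $p_a$ and $u_a$, we have $r_a(P)-r_a(0)=x_N-x_0$. Therefore $\int\|\dot r_a\|=\kappa$, $\int\|r_a\|\le5\kappa/4$, and

$$\max\|r_a\|=\kappa\big/\big(1-e^{-\int|\theta_a|}\big)\le\kappa/(1-e^{-\delta/5}).$$

(iv) By (3) and (i),

$$y-p_a=r_a-au_a-\rho v=r_a-(a+\rho)(u_a+\rho\dot u_a).$$

Take the inner product with $v-u_a=(a+\rho)\dot u_a$ and multiply by $\theta_a^2$. ■

## 3. Main Results

Our first result says that an orbit can end close to its starting point only if the curve $\ell\mapsto J_\ell x_0$ is close to a straight line over a long range of $\ell$. The constant is independent of $H$, $T$, $N$ and the parameters $c_k$, and $S$ may be empty.

**Theorem 3.1.** *There is a constant $K$, depending only on $\delta$, with the following property. If $x_0,\dots,x_N$ is an exact orbit of Algorithm 2.1 and $s=(\sum_{k<N}c_k^2)^{1/2}$, then*

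$$\ell\,\|T_\ell x_0-T_sx_0\|\le K\|x_N-x_0\|\qquad\text{for all }0<\ell\le s. \tag{6}$$

*Proof.* Replacing $T$ by $4sT$ and dividing $c_k,\ell,s$ by $4s$ changes neither the orbit nor (6). We may therefore assume $s=1/4$ and use the notation of Section 2. Put

$$m=u_1-u_{-1},\qquad M=\max\|m\|,\qquad E_a=\int|\theta_a|\varepsilon_a,$$

$$D=\Big(\sum_{a=\pm1}\Big(E_a+\int|\rho|\,\|\dot u_a\|^2\Big)\Big)^{1/2},\qquad F=\kappa(M+D).$$

Call a real function $f$ on $[0,P]$ *negligible* if $|\int_If|\le KF$ for every interval $I\subset[0,P]$. The argument has five steps.

**Step 1.** We show that $\langle m,r_a\rangle$, $\langle\dot u_a,r_a\rangle$ and $\theta_a\langle\dot u_a,r_a\rangle$ are negligible.

By Lemma 2.3(iii), $\langle m,r_a\rangle$ is negligible. So is $\langle\dot m,r_a\rangle$, after an integration by parts. Since $\int|\rho|\le1/16$ by (4), the Cauchy–Schwarz inequality gives

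$$\int|\rho|\,\|\dot u_b\|\,\|r_a\|\le K\kappa D\qquad(a,b=\pm1). \tag{7}$$

Equating the two expressions for $v$ in Lemma 2.3(i), we obtain $\dot u_1+\dot u_{-1}=-m-\rho\dot m$. Hence

$$2\dot u_a=a\dot m-m-\rho(\dot u_1-\dot u_{-1}).$$

Together with (7), this shows that $\langle\dot u_a,r_a\rangle$ is negligible. The last assertion follows from $\theta_a=a-a\rho\theta_a$ and (7).

**Step 2.** We show that $D^2\le KF$.

Since $\varepsilon_a$ is periodic, Lemma 2.3(ii) gives $\int|\theta_a|\Gamma_a=E_a$. Thus the nonnegative function $g_a=\Gamma_a+\varepsilon_a$ satisfies $\int|\theta_a|g_a=2E_a$. Consequently

$$\int|\theta_a||\Gamma_a|\le3E_a,\qquad \int\theta_a^2\Gamma_a=\int\theta_a^2g_a-\int\theta_a^2\varepsilon_a\ge\Big(\frac85-\frac43\Big)E_a=\frac4{15}E_a .$$

As $\dot u_a$ is constant on each $I_k$, (4) gives $\int\rho\|\dot u_a\|^2\ge\frac\delta2\int|\rho|\|\dot u_a\|^2$. Now integrate (5) over $[0,P]$. The left side contributes zero by periodicity, so Step 1 yields

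$$\frac4{15}E_a+\frac\delta2\int|\rho|\,\|\dot u_a\|^2\le KF .$$

This proves the claim.

By Lemma 2.3(i), $\|m\|\le\frac54(\|\dot u_1\|+\|\dot u_{-1}\|)$. We have therefore shown that

$$\int\sum_{a=\pm1}\big(\varepsilon_a+|\Gamma_a|+|\rho|\,\|\dot u_a\|^2\big)+\int|\rho|\,\|m\|^2\le KF. \tag{8}$$

**Step 3.** We show that $M^2\le KF$.

Multiplying (5) by $a+\rho$ gives

$$\langle v-u_a,u_a\rangle=-\theta_a\Gamma_a-\rho(a+\rho)\|\dot u_a\|^2+\langle\dot u_a,r_a\rangle ,$$

which is negligible by (8) and Step 1. Let $\Delta=\|u_1\|^2-\|u_{-1}\|^2$. Subtracting the two identities

$$\|v\|^2=\|u_a\|^2+2\langle v-u_a,u_a\rangle+\|v-u_a\|^2\qquad(a=\pm1),$$

we find that $\Delta$ differs by a negligible function from

$$\|v-u_{-1}\|^2-\|v-u_1\|^2=\langle m,2v-u_1-u_{-1}\rangle=\langle m,\dot m\rangle+\rho\langle m,\dot u_1+\dot u_{-1}\rangle .$$

The last term is negligible by (8). Thus

$$\Delta-\frac12\frac{d}{dt}\|m\|^2\quad\text{is negligible.} \tag{9}$$

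On the other hand, $u_1+u_{-1}=p_1-p_{-1}+r_1-r_{-1}$. Lemma 2.2, applied to the backward and forward averages, gives

$$\Delta=\langle m,u_1+u_{-1}\rangle\ge-\varepsilon_1-\varepsilon_{-1}+\langle m,r_1-r_{-1}\rangle ,$$

and the right side is negligible. By (9),

$$\|m(t)\|^2\le\|m(t')\|^2+KF\qquad\text{for }0\le t\le t'\le P .$$

Since $m(P)=m(0)$, this holds for all $t,t'\in[0,P]$, with twice the constant. Finally, $\int|\rho|\ge\delta/32$ by (4), so (8) gives $\min\|m\|^2\le KF$. The claim follows.

**Step 4.** We show that, at every time,

$$\|m\|+\|r_a\|\le K\kappa,\qquad \varepsilon_a+|\Delta|\le K\kappa^2. \tag{10}$$

Steps 2 and 3 give $(M+D)^2\le K\kappa(M+D)$. Hence $M+D\le K\kappa$ and $F\le K\kappa^2$. With Lemma 2.3(iii), this proves the first bound.

The derivatives of $\varepsilon_a$ and $\Delta$ are negligible, by Lemma 2.3(ii), (5), (8) and Step 1. Both functions thus have oscillation $O(\kappa^2)$. Their integrals over $[0,P]$ are $O(\kappa^2)$, by (8) and (9) respectively. Since $P\ge\delta/4$, the second bound follows.

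**Step 5.** Evaluate all functions at $t=0$, so that $p_a=x_0+au_a-r_a$. Let $0<\ell\le1$, $w=T_\ell x_0$ and $\zeta=\|w-u_1\|$. Apply Lemma 2.2 to $(p_a,u_a,\varepsilon_a)$ and the point $(x_0-\ell w,w)\in T$. It gives

$$\langle w-u_a,\ell w+au_a\rangle\le\varepsilon_a+\|r_a\|\,\|w-u_a\| .$$

Twice the left side equals

$$(\ell-a)\|w-u_a\|^2+(\ell+a)\big(\|w\|^2-\|u_a\|^2\big).$$

By (10), we have $\|w-u_{-1}\|^2=\zeta^2+O(\kappa\zeta+\kappa^2)$ and $\|u_{-1}\|^2=\|u_1\|^2+O(\kappa^2)$. Therefore

$$(\ell-a)\zeta^2+(\ell+a)\big(\|w\|^2-\|u_1\|^2\big)\le K\kappa(\kappa+\zeta)\qquad(a=\pm1).$$

Multiply the inequality for $a=1$ by $1-\ell$, multiply the one for $a=-1$ by $1+\ell$, and add. The terms in $\|w\|^2-\|u_1\|^2$ cancel, leaving $4\ell\zeta^2\le2K\kappa(\kappa+\zeta)$. Treating the cases $\zeta\le\kappa$ and $\zeta>\kappa$ separately, we obtain

$$\ell\,\|T_\ell x_0-u_1(0)\|\le K\kappa\qquad(0<\ell\le1).$$

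Using this for $\ell$ and for $s=1/4$ proves (6). ■

**Theorem 3.2.** *Let $c_n>0$ and $|\alpha_n|\le1-\delta$. Then the following statements are valid:*

*[a] If $\sum c_n^2=\infty$, $\sum\|e_n\|<\infty$ and $S=\emptyset$, then the sequences generated by Algorithm 2.1 satisfy $\|x_n\|\to\infty$ and $\|\tilde x_n\|\to\infty$.*

*[b] If $\sum c_n^2<\infty$, then there is a maximal monotone operator on $\ell^2$ with $S=\emptyset$ for which the sequence $\{x_n\}$ generated from $x_0=0$ without errors has a bounded subsequence.*

*Proof.* **Step 1.** Fix $x_0$ and $\kappa<\infty$. Suppose that there are exact orbits from $x_0$ that end within distance $\kappa$ of $x_0$ and have arbitrarily large $s=(\sum c_k^2)^{1/2}$. We claim that $S\neq\emptyset$.

For each such orbit, $P=\sum\lambda_kc_k\ge\delta s$, and $(x_0-x_N)/P$ is a convex combination of the vectors $T_{c_k}x_k\in R(T)$. Hence $0\in\overline{R(T)}$ by Lemma 2.1(ii).

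For $(z,w)\in T$ we have $z=J_s(z+sw)$, so

$$s\|T_sx_0\|\le2\|x_0-z\|+s\|w\| .$$

Since $\|w\|$ can be taken arbitrarily small, $T_sx_0\to0$ as $s\to\infty$. Letting $s\to\infty$ in (6), we obtain

$$\|x_0-J_\ell x_0\|\le K\kappa\qquad\text{for all }\ell>0 .$$

By Lemma 2.1(iii), any weak cluster point of $J_\ell x_0$ as $\ell\to\infty$ is a zero of $T$.

**Step 2.** We prove [a]. Let $\{\bar x_n\}$ be generated from $x_0$ with the same parameters and no errors, and let $E=\sum\|e_n\|$. By Lemma 2.1(i),

$$\|x_N-\bar x_N\|\le2E,\qquad\|\tilde x_N-J_{c_{N-1}}\bar x_{N-1}\|\le3E .$$

Both $\bar x_N$ and $J_{c_{N-1}}\bar x_{N-1}$ are endpoints of exact orbits with $s^2=\sum_{k<N}c_k^2$; for the second, replace $\alpha_{N-1}$ by $0$. By Step 1, neither sequence has a bounded subsequence.

**Step 3.** For [b] we adapt Edelstein's example [9]. Regard $\ell^2(\mathbb C)$ as a real Hilbert space, and let

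$$(Tx)_j=\mathrm i\,\omega_j(x_j-1),\qquad\omega_j=2\pi/j!,\qquad j\ge1 .$$

This operator is continuous and monotone, hence maximal. It has no zero in $\ell^2$.

The $k$th step multiplies $x_j-1$ by $(1+\mathrm i\alpha_kc_k\omega_j)/(1+\mathrm ic_k\omega_j)$. This number has modulus at most $1$ and differs from $e^{-\mathrm i\lambda_kc_k\omega_j}$ by at most $4c_k^2\omega_j^2$. With $t_n=\sum_{k<n}\lambda_kc_k$, it follows that

$$|(x_n)_j|\le|1-e^{-\mathrm it_n\omega_j}|+4\omega_j^2\sum_kc_k^2 .$$

If $\{t_n\}$ is bounded, then so is $\{x_n\}$. Otherwise, since $t_{n+1}-t_n\to0$, for every large integer $L$ there is an $n$ with $|t_n-L!|\le1$. For this $n$, the first term on the right is at most $\omega_j$ when $j\le L$, and at most $\omega_j+2\pi L!/j!$ when $j>L$. These $x_n$ form a bounded subsequence. ■

**Corollary 3.1.** *Under the hypotheses of Theorem 1.1, either $S\ne\emptyset$ and $\{x_n\}$ converges weakly to a point of $S$, or $S=\emptyset$ and $\|x_n\|\to\infty$. In particular, a single bounded subsequence implies that a zero exists and that the whole sequence converges weakly.*

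The next example shows that Corollary 3.1 cannot be obtained from asymptotic regularity.

**Example 3.1.** Fix $\alpha_n\equiv\alpha\in(0,1)$, put $\lambda=1-\alpha$, and take all errors zero. We construct operators $T^{(j)}$ on $\mathbb R^2$ and parameters $c_{2j-2},c_{2j-1}$ by induction on $j\ge1$.

Let $\epsilon=2^{-j}$, $\sigma=\sum_{k<2j-2}c_k$ and $t^*=3\epsilon\lambda\sigma$. For large $L$, put $t'=\alpha t^*+\lambda L$ and consider the pairs

$$\big((t,0),(-3\epsilon,0)\big)\quad(0\le t\le3\epsilon\sigma),\qquad \big((L,0),(-\epsilon,0)\big),$$

$$\big((2L,0),(0,0)\big),\qquad\big((t'+2\epsilon,-1),(-2\epsilon,1)\big).$$

The pairs on the first axis form a monotone set. The monotonicity products of the last pair with the other three kinds are

$$\epsilon(t'+2\epsilon-t)-1,\qquad \epsilon(L-t'-2\epsilon)-1,\qquad 2\epsilon(2L-t'-2\epsilon)-1,$$

all of which are positive for large $L$. Let $T^{(j)}$ be a maximal monotone extension, and set $c_{2j-2}=(L-t^*)/\epsilon\ge1$ and $c_{2j-1}=1$. The orbit of the origin under $T^{(j)}$ is at $(t^*,0)$ at time $2j-2$. At time $2j-1$ it is at $(t',0)$, where its residual is $(-2\epsilon,1)$.

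Let $T=\bigoplus_jT^{(j)}$ on $\ell^2(\mathbb R^2)$. The set $T(0)$ contains $\big((-3\cdot2^{-j},0)\big)_j$. Hence the coordinatewise resolvents map $\ell^2$ into itself, and $T$ is maximal monotone. Taking zeros in finitely many coordinates and the origin in the others shows that $0\in\overline{R(T)}$. Nevertheless, starting from $x_0=0$,

$$\|x_{2j-1}-J_1x_{2j-1}\|\ge1\qquad\text{for all }j .$$

By Theorem 1.2, $S=\emptyset$.

We now turn to criterion (2).

**Theorem 3.3.** *Let $\alpha\in(0,1)$. There are a maximal monotone operator on $\ell^2$ with $S=\emptyset$ and a sequence generated by (1) with $\alpha_n\equiv\alpha$ such that*

*(i) $c_n\ge1$ and $c_n\to\infty$;*

*(ii) $\|e_{n+1}\|\le\eta_n\|\tilde x_{n+1}-x_n\|$ with $\sum\eta_n<1$, so that (2) holds;*

*(iii) $x_n=x_0$ for infinitely many $n$.*

*Proof.* Put $\lambda=1-\alpha$. In this proof, constants implied by $O(\cdot)$ depend only on $\alpha$.

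**Step 1.** We build a planar loop through the origin whose resolvent points stay far from the origin. Let $b,\omega>0$ and let $\gamma>0$ be small in terms of $\alpha$. On $\mathbb C$ define

$$Bz=b+\tau z=\tau(z-q),\qquad \tau=\omega(\mathrm i+\gamma^2),\qquad q=-b/\tau .$$

The map $B$ is monotone. An exact step with parameter $c$, where $c\omega\le\gamma$, multiplies $z-q$ by

$$\frac{1+\alpha c\tau}{1+c\tau}=\exp\big(-\lambda c\tau+O(c^2\omega^2)\big).$$

Start at $0$. Take one exact step with $c=\gamma/\omega$, followed by exact steps with $c=\gamma^2/\omega$. Let $\varphi_k=\lambda(\gamma+k\gamma^2)$. As long as $\varphi_k\le2\pi$, the iterate after $k$ of the short steps is

$$q\,(1-e^{-\mathrm i\varphi_k})+O(\gamma^2|q|). \tag{11}$$

Stop at the last $k$ with $\varphi_k\le2\pi-\lambda\gamma$. The iterate is then

$$z^*=-\mathrm i\lambda\gamma q+O(\gamma^2|q|).$$

Take one more step, with $c=\gamma/\omega$ and resolvent point $\tilde z=-\alpha z^*/\lambda$. It lands at $\alpha z^*+\lambda\tilde z=0$. Its error is

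$$\tilde z+cB\tilde z-z^*=-z^*/\lambda+(\mathrm i\gamma+\gamma^3)(\tilde z-q)=O(\gamma^2|q|),$$

whereas $|\tilde z-z^*|=\gamma|q|(1+O(\gamma))$. So its relative error is $O(\gamma)$.

The loop has $O(\gamma^{-2})$ steps and contains an iterate of modulus at least $|q|$. The first and last resolvent points are $\mathrm i\gamma q+O(\gamma^2|q|)$ and $\mathrm i\alpha\gamma q+O(\gamma^2|q|)$. The others lie within $O(\gamma^2|q|)$ of the points (11), where $\lambda\gamma\le\varphi_k\le2\pi-\lambda\gamma$. Thus every step, with starting point $z$, parameter $c$ and resolvent point $\tilde z$, satisfies

$$|\tilde z|\ge\tfrac12\alpha\lambda\gamma|q|,\qquad |\tilde z-z|=cb\,(1+O(\gamma))\ge\tfrac12cb. \tag{12}$$

**Step 2.** We combine such loops into one monotone set. Let $f_1,f_2,\dots$ be the unit vectors of $\ell^2(\mathbb C)$. For small $\gamma_0$ put

$$\gamma_j=2^{-j}\gamma_0,\qquad b_1=1,\qquad b_{j+1}=\gamma_j^3b_j .$$

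Loop $j$ is the loop of Step 1 with data $\gamma_j,b_j,\omega_j$, where $\omega_j$ is chosen below. To each of its resolvent points $\tilde z$ attach the pair

$$y=\tilde zf_j,\qquad v=(B_j\tilde z)f_j+\sum_{l>j}b_lf_l. \tag{13}$$

Pairs from the same loop are monotonically related. If $(y,v)$ comes from loop $j$ and $(y',v')$ from loop $h<j$, then

$$\langle v-v',y-y'\rangle=\omega_j\gamma_j^2|\tilde z|^2+\langle B_h\tilde z',\tilde z'\rangle .$$

Once $\omega_1,\dots,\omega_{j-1}$ are fixed, the last term takes only finitely many values. By (12) and $|q_j|\ge b_j/(2\omega_j)$, the first term tends to infinity as $\omega_j\to0$, uniformly over loop $j$. We can therefore choose $\omega_j$ so small that all these products are nonnegative, $\gamma_j^2/\omega_j\ge j$ and $|q_j|\ge j$. Let $T$ be a maximal monotone extension of the set of all pairs (13).

**Step 3.** Run the loops one after another, loop $j$ in the plane $\mathbb Cf_j$. For each step, with its pair (13), put

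$$\tilde x_{n+1}=y,\qquad e_{n+1}=y+c_nv-x_n .$$

Then (1), (i) and (iii) hold, with $x_0=0$.

During loop $j$, the vector $e_{n+1}$ is the planar error plus $c_n\sum_{l>j}b_lf_l$. By (12), the latter has norm at most

$$2c_n\gamma_j^3b_j\le4\gamma_j^3\|\tilde x_{n+1}-x_n\| .$$

Hence we may take $\eta_n=4\gamma_j^3$, except at the last step of the loop, where $\eta_n=O(\gamma_j)$. These numbers sum to $O(\gamma_j)$ over loop $j$, so (ii) holds when $\gamma_0$ is small.

Finally, $\{x_n\}$ is unbounded, because $|q_j|\ge j$. Theorem 1.2 then shows that $S=\emptyset$. ■

**Remark 3.1.** The order of $s$ in Theorem 3.1 cannot be increased in general. On $\mathbb C$, take $Tz=\mathrm i\omega z$ with $\omega=\tan(2\pi/N)$ and $N$ large, and let $c_k=1$, $\alpha_k=0$, $x_0=1$. Then $|x_N-x_0|=1-\cos^N(2\pi/N)=O(1/N)$. For any $\sigma>0$,

$$\frac\sigma2\,|T_{\sigma/2}x_0-T_\sigma x_0|\ge\frac18\min\{1,\sigma^2\omega^2\}.$$

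So (6) can hold with $\sigma$ in place of $s=\sqrt N$, and with a constant independent of $N$, only if $\sigma=O(\sqrt N)$.

**Remark 3.2.** Step 1 in the proof of Theorem 3.2 shows that escape is uniform over the parameters. Suppose that $S=\emptyset$. For each $\kappa$ there is then a number $s_0$, depending only on $T$, $x_0$, $\delta$ and $\kappa$, such that every exact orbit from $x_0$ with $\sum c_k^2\ge s_0^2$ ends at distance more than $\kappa$ from $x_0$.

**Remark 3.3.** The construction in Theorem 3.3 uses infinitely many dimensions and unbounded, nonmonotone parameters $c_n$. We do not know whether a sequence satisfying (2), with $\inf c_n>0$ and $0\le\alpha_n\le1-\delta$, can have a bounded subsequence when $S=\emptyset$ and $H$ is finite dimensional.
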